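# Near-Optimal Dynamic Tensor Rematerialization on Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic Tensor Rematerialization (DTR) trains a model within a memory budget by greedily evicting tensors and recomputing them when they are next needed. Kirisame et al. proved that it trains an $N$-layer linear network with unit costs and sizes in $O(N)$ operations, given $\Omega(\sqrt N)$ memory. We give an eviction heuristic for which $N^\varepsilon$ memory suffices, for any fixed $\varepsilon>0$. It is within a constant factor of optimal static checkpointing at every budget of at least $16\log_2N+3$. With arbitrary operator costs and tensor sizes, the same heuristic comes within a factor $1+\delta$ of any static schedule, given logarithmic factors more memory. For tensors of equal size this holds for every order of access, and we prove a matching lower bound. We also show that DTR's original staleness heuristic trains in $O(N)$ operations with $N^\varepsilon$ memory.

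## 1 Introduction

Backpropagation needs the activations of the forward pass, and in a deep model these may not fit in memory. Checkpointing discards some of them and pays to compute them again. Static methods plan these choices from the whole computation graph (Griewank & Walther, 2000; Chen et al., 2016; Jain et al., 2020). DTR (Kirisame et al., 2021) makes them at run time: whenever memory is full, it evicts the tensor with the lowest heuristic score.

The main guarantee for DTR, Theorem 3.1 of Kirisame et al., gives $O(N)$ operations on a linear network with budget $B=\Omega(\sqrt N)$. It assumes unit costs, unit sizes, and a single forward and backward pass. It also concerns a simplified heuristic, $h_{e^*}$, rather than the heuristic $h_{\rm DTR}$ proposed for general use. Specialized online schedules need less memory (Wang et al., 2009), but their guarantees also assume identical steps and a single reversal.

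In this paper, we show that greedy eviction can compete with the best static schedule for each individual linear network. We define a heuristic $h_{\rm rank}$ (Sec. 2) and prove the following (Sec. 3):

- With unit costs and sizes, $h_{\rm rank}$ trains in $O(N)$ operations with $N^\varepsilon$ memory, and in $O(N\log N)$ operations with $O(\log N)$ memory. It is within a constant factor of optimal throughout this range.
- The unmodified $h_{\rm DTR}$ trains in at most $(r+1)N$ operations with $O(rN^{1/r}\log N)$ memory, for every integer $r\ge1$.
- With arbitrary costs and sizes, $h_{\rm rank}$ trains within a factor $1+\delta$ of the best static schedule with budget $k$, using $O(\delta^{-1}k\log(2M)\log W)$ memory. Here $W$ is the total operator cost and $M$ is the largest tensor size. For unit sizes, the bound holds for every access sequence.
- With unit costs and sizes and arbitrary access sequences, the best possible online ratio is $1+\Theta(k\log(N/B)/B)$ over a wide range of budgets, and $h_{\rm rank}$ attains it.

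The first two results strengthen the known guarantee for DTR. To our knowledge, the last two were not known for any online checkpointing algorithm.

## 2 Dynamic Tensor Rematerialization

**Assumptions.** A linear network has tensors $t_i=f_i(t_{i-1})$ for $1\le i\le N$, where $N\ge4$. The input $t_0$ is always available and uses no memory. Operator $f_i$ has cost $c_i\ge1$, and $t_i$ has size $m(t_i)\ge1$. Write
$$c(I)=\sum_{i\in I}c_i,\qquad W=c([1,N]),\qquad M=\max_i m(t_i).$$
The network has *unit sizes* if $M=1$, in which case budgets are integers. It is *uniform* if also every $c_i=1$. Logarithms are base 2.

A *program* is a finite sequence of requests for tensors, each of which must be resident when its request is served. First requests occur in the order $t_1,\dots,t_N$. For $i\ge2$, the first request for $t_i$ directly follows a request for its argument $t_{i-1}$. All other requests are arbitrary.

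The *training program* is $t_1,\dots,t_N,t_{N-1},\dots,t_1$. Its second half supplies the gradient operators $\hat t_i=\hat f_i(t_{i-1},\hat t_{i+1})$. Gradients have size at most $M$ and count against DTR's budget.

When an absent tensor $t_v$ is requested, DTR finds the nearest resident $t_p$ below it and runs $f_{p+1},\dots,f_v$. We call this a *sweep* with *target* $v$. Before each operation, DTR locks the arguments and evicts lowest-scoring tensors until the result fits in the budget $B$. Ties are broken arbitrarily.

Let $T$ be the total cost of the forward operators that DTR runs, including repeats. Let $T_k^*$ be the least such cost for a static schedule that knows the program, serves its requests in order, and uses memory at most $k$ for forward tensors. That schedule may compute tensors ahead of need. We consider only feasible budgets $k$, so $k\ge M$. Gradient operators run once each and are omitted from both totals. As in the earlier analysis, bookkeeping is not counted.

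**Heuristics.** The *level* $\mu_i$ of $t_i$ is the largest power of two not exceeding $m(t_i)$. A tensor is *active* once it has been computed and until it is permanently freed. For an evictable tensor $t=t_i$, define:

- its **span** $G(t)$, the maximal interval of active indices containing $i$ in which every other tensor either has level above $\mu_i$, or has level $\mu_i$ and is evicted;
- its **class**, the pair $(\mu_i,\lfloor\log c(G(t))\rfloor)$;
- its **stamp** $a(t)$, the last time an operator in $G(t)$ finished running.

For unit sizes, the span is $t$ together with the evicted neighborhood $e^*(t)$ of Kirisame et al. Our score is
$$h_{\rm rank}(t)=\Bigg(\sum_{\substack{u\text{ evictable, in the class of }t\\ a(u)\ge a(t)}}m(u)\Bigg)^{-1}.$$
Minimizing it selects a class that occupies the most memory and evicts that class's oldest member. The rule has no parameters and uses no knowledge of future operators or requests.

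We also study the original heuristic, which on a uniform network is
$$h_{\rm DTR}(t)=|G(t)|/s(t).$$
The staleness $s(t)$ counts the operations completed since the last one that read or wrote $t$. The score is infinite if $s(t)=0$.

**Deallocation.** For training, we use the policy in Appendix A of Kirisame et al. Each tensor is banished (permanently freed) after its last use, and a gradient is pinned until it is banished. In other programs, nothing is banished.

Locked tensors, pinned tensors, and a new allocation together occupy at most $3M$. So at every eviction, the evictable tensors have total size greater than $b=B-3M$. If $b>MN$, nothing is evicted and $T=W$ is optimal. We therefore assume $0<b\le MN$ and set
$$K=\frac{b}{2\log(2M)\,\log(32MW/b)}.\tag{1}$$

## 3 Formal Bounds

We begin with the training problem analyzed by Kirisame et al. We then compare DTR with the best static schedule on each instance, and finally bound what any online algorithm can achieve.

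**Linear Feedforward Overhead.** The first theorem bounds the repetitions of each operator separately. The bound is smaller for more expensive operators.

**Theorem 3.1.** *Consider the training program with unit sizes and arbitrary costs. Let $B\ge3+16\log W$ and $q=(B-3)/(8\log W)$. DTR with $h_{\rm rank}$ runs each $f_i$ at most*
$$1+\frac{\log(W/c_i)}{\log q}$$
*times. On a uniform network, the forward and backward passes therefore take at most $N(2+\log N/\log q)$ operations in total.*

**Corollary 3.1.** *Under the same hypotheses, $T\le W+\frac{\log(3B)}{\log q}\,T_B^*$. On a uniform network, $T=O(T_B^*)$ with an absolute constant.*

*Proof Sketch.* The victim's class has many members. In training, the other members lie between the victim and the current operator, and their spans cost about as much as the victim's. Every gap is thus much shorter than its distance from the current operator when it forms. As a result, the distance from $f_i$ to the target shrinks by a factor $q$ between consecutive sweeps through $f_i$. Appendix A proves the theorem and the corollary.

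The original heuristic obeys a similar bound with somewhat more memory.

**Theorem 3.2.** *Consider the training program on a uniform network. If $r\ge1$ is an integer and $B\ge3+2(r+1)N^{1/r}\log N$, then DTR with $h_{\rm DTR}$ runs each forward operator at most $r$ times. It therefore performs at most $(r+1)N$ operations.*

Taking $r=\lceil\log N\rceil$ gives $O(N\log N)$ operations with $O(\log^2N)$ memory.

*Proof Sketch.* Some evictable tensor always has score $O(\log N/B)$, so a long gap forms only after a long wait. Induction from the last layer bounds the wait, which again makes successive distances shrink geometrically. Appendix B contains the proof.

**Competitive Overhead.** Our most general result compares DTR directly with the static optimum.

**Theorem 3.3.** *Let the operator costs be arbitrary, and suppose that either*

*(a) sizes are unit and the program is arbitrary, or*

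*(b) sizes are arbitrary and the program is the training program.*

*If $K>48k$, then DTR with $h_{\rm rank}$ satisfies*
$$T\le\frac{K+48k}{K-48k}\,T_k^*.$$
*In particular, for $0<\delta\le1$, any budget $B\ge3M+288\,\delta^{-1}k\log(2M)\log W$ gives $T\le(1+\delta)T_k^*$.*

*Proof Sketch.* Interleave the two schedules and measure time by their combined work. Before DTR recomputes an interval, that interval has gone uncomputed for a period proportional to its cost. During this period, the static schedule either ran the same operators or continuously stored a nearby tensor. The first case is paid for by its computation and the second by its memory. Appendix C contains the proof.

**Adversarial Overhead.** For general programs, the logarithmic increase in memory is necessary. Theorem 3.2 of Kirisame et al. gives a lower bound using a branching graph and a static schedule that reorders the program. Ours uses a linear network and a fixed order, and it allows randomization.

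**Theorem 3.4.** *Let $5\le k\le B\le N/32$ be integers, and put $L=\min\{\lfloor k/5\rfloor,\lfloor\log(N/B)\rfloor-4\}$. Consider any online algorithm with budget $B$, which may be randomized and may compute tensors ahead of need. There is a program on the uniform network with $T_k^*=N$ on which the algorithm's expected cost is at least*
$$\Big(1+\frac{kL}{2560B}\Big)N.$$

*Proof Sketch.* During a forward pass, the adversary requests random earlier tensors at $L$ different distance scales. The static schedule keeps exactly those tensors. The online algorithm must divide its memory among all the scales. Appendix D contains the proof.

Suppose $k\ge\log(N/B)\ge5$ and $B\ge Ck\log(N/B)$, where $C$ is a sufficiently large absolute constant. Theorems 3.3 and 3.4 then show that the optimal online ratio on uniform networks is
$$1+\Theta\!\left(\frac{k\log(N/B)}{B}\right).$$

## 4 Related Work

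**Checkpointing in Automatic Differentiation.** Binomial checkpointing reverses a uniform chain optimally (Griewank, 1992; Griewank & Walther, 2000). Wang et al. (2009) minimize the repetition number without knowing the chain's length; see also Stumm & Walther (2010). Matias & Porat (2003) use geometrically spaced checkpoints to support any sequence of single forward and backward steps. The uniform tradeoff in Theorem 3.1 was therefore already attainable by specialized schedules. Our contribution there is that DTR attains it, with a rule that also handles unequal costs, unequal sizes, and arbitrary accesses as in Theorem 3.3.

**Checkpointing in Deep Learning.** Chen et al. (2016) give static schemes with $O(\sqrt N)$ and $O(\log N)$ memory. Beaumont et al. (2019) plan heterogeneous chains by dynamic programming, and Jain et al. (2020) use integer programming. For training, one could measure a forward pass, discard it, and call an exact planner, at tensor cost $W+T_B^*$. Theorem 3.3 needs neither the extra pass nor the planner, in exchange for more memory.

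The runtime model and the evicted neighborhood are due to Kirisame et al. (2021). Pagadala (2026) shows in simulation that DTR can fail on real training traces even when a smaller budget succeeds, so guarantees for chains should not be assumed to extend to general graphs.

**Online Caching and Server Problems.** Bern et al. (1994) studied online checkpoint placement for arbitrary requests, modeled by servers that move one way along a line and can be copied. This is essentially the setting of Theorem 3.3(a). We know of no earlier constant ratio in that setting under a logarithmic increase in memory.

Comparison with a smaller offline cache goes back to Sleator & Tarjan (1985), and Young (2002) treats files with differing sizes and costs. In those models, an item's retrieval cost does not depend on the other cached items. Premix (2026) proves a bound of this type for recurrent states and key–value blocks on a restricted class of workloads. Grouping cached items by powers of two is a familiar device (Irani, 2002).

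Kantor & Kutten (2015) study a directed line on which storage has a price but no cap, and show that the optimal ratio is $\Theta(\log n/\log\log n)$ for $n$ requests. Our charging proof adapts an idea used in their analysis: an offline solution must cross each of a family of disjoint space–time regions. Placing requests at many distance scales also comes from lower bounds for that problem.

## 5 Conclusion

DTR needs far less than square-root memory to train linear networks efficiently. One greedy rule is asymptotically optimal on uniform networks down to logarithmic budgets, and approaches the static optimum on heterogeneous networks given logarithmic factors more memory. Our constants are not optimized, and we have not evaluated the rule experimentally. Open questions include branching graphs, arbitrary programs with unequal sizes, and the best ratio when $k\ll\log(N/B)$.

## A Proof of Theorem 3.1

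We state four lemmas, use them to prove the theorem and its corollary, and then prove the lemmas. The lemmas allow arbitrary sizes, since later appendices also use them.

### A.1 Network Conventions

We identify an index with its tensor and its forward operator. The active indices always form a prefix of $[1,N]$. Two facts follow from the definitions.

**(F1)** If a schedule holds no tensor of $[i,v]$ at one moment and holds $t_v$ later, it finishes a run of each of $f_i,\dots,f_v$ in between.

**(F2)** A span contains no resident tensor of its owner's level other than the owner. Hence each index lies in at most two spans of any one level.

### A.2 Properties of Evictions

**Lemma A.1 (Crowding).** *When $h_{\rm rank}$ evicts $t$, its class has total size at least $K$, and no member has an earlier stamp than $t$.*

**Lemma A.2 (Ordering).** *At an eviction in the training program, under any heuristic, let $t_z$ be the highest resident forward tensor. Then $t_z$ is locked and the other resident forward tensors are evictable. The most recent runs of $f_1,\dots,f_z$ occurred in that order.*

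**Lemma A.3 (Separation).** *In the training program, suppose $h_{\rm rank}$ evicts $t$ from a class with $n$ members. Let $w=\max G(t)$, and let $z$ be as above. Every operator in $(w,z]$ has run since $a(t)$, and*
$$c((w,z])\ge\frac{n-3}{4}\,c(G(t)).$$

**Lemma A.4 (Last Eviction).** *Under any heuristic, suppose that at some moment $I$ is an interval of active, evicted tensors whose least level $\mu$ is attained at $\max I$. Consider the most recent eviction of a level-$\mu$ tensor of $I$. The victim's span contained $I$, and no level-$\mu$ tensor of $I$ has been resident since.*

### A.3 Proof of Theorem 3.1

Here $b=B-3\ge16\log W\ge32$. So $q\ge2$, and (1) gives $K\ge b/(2\log W)=4q$.

Fix $i$, and regard the whole forward pass as one sweep with target $N$. Let $v_1>\dots>v_R\ge i$ be the targets of the sweeps that run $f_i$. Put $d_\ell=c([i,v_\ell])$.

When sweep $\ell+1$ begins, all of $[i,v_{\ell+1}]$ is active and evicted. Lemma A.4 gives an eviction whose victim's span $G$ contains this interval. Thus $c(G)\ge d_{\ell+1}$ and $w=\max G\ge v_{\ell+1}$.

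This eviction came after sweep $\ell$ ran $f_i$, because $t_i$ has not been resident since the eviction. At that point no index above $v_\ell$ was active, so $z\le v_\ell$. By Lemma A.1, the victim's class had at least $K$ members. Lemma A.3 now gives
$$d_\ell-d_{\ell+1}\ge c((w,z])\ge\frac{K-3}{4}\,d_{\ell+1}.$$
Hence $d_\ell\ge q\,d_{\ell+1}$. Since $d_1\le W$ and $d_R\ge c_i$, we obtain $q^{R-1}\le W/c_i$, as claimed.

On a uniform network, summing over $i$ and adding the $N$ gradient operations gives the stated total. ∎

### A.4 Proof of Corollary 3.1

**Arbitrary costs.** Fix a static schedule with budget $B$, and let $r_i$ be the number of times it runs $f_i$. Call an interval *fresh* at a moment if the schedule holds none of its tensors and the last request for each is still to come. Let $F(r)$ be the maximum, over all moments and fresh intervals, of the number of operators in the interval that run at most $r$ times from then on. Clearly $F(0)=0$.

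Take a fresh interval $I$ and advance to the last request for $t_{\max I}$. By (F1), every operator in $I$ has run in the meantime. The schedule now holds at most $B$ tensors of $I$, including the highest. Last requests occur in decreasing order, so the other tensors form at most $B$ fresh intervals. Therefore $F(r)\le B+BF(r-1)$, and $F(r)\le2B^r$.

Initially $[1,N]$ is fresh, so
$$\sum_i(3B)^{-r_i}\le\sum_{r\ge1}2B^r(3B)^{-r}=1.$$
As in the source coding bound, concavity of the logarithm gives
$$\sum_i\frac{c_i}{W}\log\frac{W(3B)^{-r_i}}{c_i}\le0.$$
For an optimal schedule, this says $\sum_ic_i\log(W/c_i)\le T_B^*\log(3B)$. Multiplying the bound of Theorem 3.1 by $c_i$ and summing proves the first claim.

**Uniform networks.** We use the following result of Griewank & Walther (2000). The least number of forward steps that reverses $N$ identical steps with $s$ checkpoints is
$$rN-\binom{s+r}{s+1},$$
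where $r$ is the least integer with $\binom{s+r}{s}\ge N$. This count excludes the work within the reverse steps themselves.

A schedule in our model gives such a reversal with $s=B+1$, counting $t_0$. Minimality of $r$ implies
$$\binom{s+r}{s+1}=\frac{s+r}{s+1}\binom{s+r-1}{s}<\frac{s+r}{s+1}N,$$
so $T_B^*\ge(r-1)N/2$. Since also $T_B^*\ge N$, we have $T_B^*\ge rN/3$.

Put $y=(\log N)/r$. We have $s=8q\log N+4\le9q\log N$ and $N\le\binom{s+r}{r}\le(3(1+s/r))^r$. Thus $2^y\le3(1+9qy)$, which gives $y=O(\log q)$ because $q\ge2$. So $\log N/\log q=O(r)$, and Theorem 3.1 gives $T=O(rN)=O(T_B^*)$. ∎

### A.5 Proofs of Intermediate Results

**Proof of Lemma A.1.** A tensor of level $\mu$ has size less than $2\mu$, and the possible levels sum to less than $2M$. By (F2),
$$\sum_{u\text{ evictable}}m(u)\,c(G(u))\le\sum_\mu2\mu\cdot2W\le8MW.$$
So the tensors with $c(G(u))\ge16MW/b$ have total size at most $b/2$. The remaining evictable tensors have total size greater than $b/2$ and lie in at most $\log(2M)\log(32MW/b)$ classes. Some class therefore has total size at least $K$.

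The sum defining $h_{\rm rank}(t)$ is at most the total size of $t$'s class, with equality exactly when no member has an earlier stamp. A minimizer is thus an oldest member of a class of greatest total size. ∎

**Proof of Lemma A.2.** Every training request is for a new tensor or for the highest active one. So the forward argument of each operation is the highest resident forward tensor, and it is the only forward tensor locked.

For the same reason, no forward tensor above $t_j$ is resident just after $f_j$ runs. If $j<z$, then (F1) shows that $f_{j+1}$ has run since the most recent run of $f_j$. ∎

**Proof of Lemma A.3.** If $w<z$, Lemma A.2 shows that $a(t)$ is the end of the last run of $f_w$, and that all of $(w,z]$ has run since. If $w\ge z$, that interval is empty.

The inequality is trivial for $n\le3$. Otherwise, let $p_1<\dots<p_n<z$ index the class. By (F2), the span of $t_{p_1}$ ends before $p_2$. By Lemma A.2, its stamp is then strictly the earliest, so $t=t_{p_1}$.

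The spans of $t_{p_3},\dots,t_{p_{n-1}}$ lie in $(p_2,p_n)\subseteq(w,z]$. Each costs more than $c(G(t))/2$, since its owner is in the class of $t$. Together they cover each index at most twice, which proves the inequality. ∎

**Proof of Lemma A.4.** If a level-$\mu$ tensor of $I$ had been resident after that eviction, it would have needed a later eviction to be absent now. This proves the second claim.

In particular, $t_{\max I}$ was first computed before the eviction, so all of $I$ was active then. Each tensor of $I$ other than the victim either had level above $\mu$ or was evicted. The victim's span therefore contained $I$. ∎

## B Proof of Theorem 3.2

Put $\varepsilon=2\log N/(B-3)$, so that $\varepsilon\le N^{-1/r}/(r+1)<1$.

**Step 1: Every victim satisfies $|G(t)|\le\varepsilon s(t)$.** At an eviction, let $p_1<\dots<p_n$ index the evictable tensors, so $n\ge B-2$. Let $p_0=0$, take $z$ from Lemma A.2, and put $D_j=z-p_j\ge1$.

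For $1\le j<n$, the span of $t_{p_j}$ has fewer than $D_{j-1}-D_{j+1}$ elements. By Lemma A.2, this tensor was last accessed by $f_{p_j+1}$, and $f_{p_j+2},\dots,f_z$ have run since. Its staleness is thus at least $D_j-1\ge D_{j+1}$, and its score is at most $D_{j-1}/D_{j+1}-1$. Moreover,
$$\prod_{j=1}^{n-1}\frac{D_{j-1}}{D_{j+1}}=\frac{D_0D_1}{D_{n-1}D_n}\le N^2.$$
So the least score is at most $N^{2/(n-1)}-1\le2^\varepsilon-1\le\varepsilon$.

**Step 2: Every forward operator runs at most $r$ times.** We use downward induction on $i$. Operator $f_N$ runs once. Suppose the claim holds above $i$, and define $v_\ell$ and $d_\ell=v_\ell-i+1$ as in Appendix A.3.

Consider the period after sweep $\ell$ runs $f_i$ and before sweep $\ell+1$ begins. Every sweep in this period has target above $i$. None runs an operator of index at most $i$ during the period, since it would then run $f_i$ again. So all forward operators run in the period lie in $(i,v_\ell]$, and by induction they account for at most $r(d_\ell-1)$ operations. At most $d_\ell-1$ gradient operations also occur.

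Apply Lemma A.4 to $[i,v_{\ell+1}]$ at the start of sweep $\ell+1$. It gives a victim $t$, evicted during this period, with $|G(t)|\ge d_{\ell+1}$. This tensor was absent when sweep $\ell$ began, so it was computed no earlier than that sweep's run of $f_i$. Hence $s(t)\le(r+1)(d_\ell-1)$ at its eviction. By Step 1,
$$d_{\ell+1}\le\varepsilon(r+1)(d_\ell-1)<N^{-1/r}d_\ell.$$
If $f_i$ ran $r+1$ times, we would have $1\le d_{r+1}<d_1/N\le1$, a contradiction. ∎

## C Proof of Theorem 3.3

### C.1 Timeline Definition

Fix a static schedule OPT with budget $k$ and cost $T_k^*$. For each request in turn, let OPT run until it serves the request. Then pause it while DTR serves the same request. In particular, OPT holds the target of each DTR sweep throughout that sweep.

A run of $f_i$ by either schedule takes time $c_i$, and everything else takes no time. Runs never overlap, and the timeline has length $T+T_k^*$. We measure stamps, which still refer only to DTR's runs, on this timeline. Their order is unchanged, so DTR's decisions are unchanged.

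**Lemma C.1 (Waiting).** *Under the hypotheses of Theorem 3.3, if DTR evicts a tensor $t$ of level $\mu$ at time $\phi$, then*
$$\phi-a(t)\ge\frac{K\,c(G(t))}{24\mu}.$$

### C.2 Proof of Theorem 3.3

The first request for a tensor directly follows a request for its argument. So every sweep is either the first run of a single operator or consists entirely of repeated runs. First runs cost $W$ in total.

**Step 1: Segments and windows.** Take a sweep of repeated runs that has target $v$ and starts at time $\phi$. The function $i\mapsto\min_{i\le j\le v}\mu_j$ is nondecreasing along the sweep. Divide the sweep into maximal intervals on which it is constant. We call these *segments*, and call the constant the segment's *level*. For a segment $I$ of level $\mu$:

- every tensor of $I$ has level at least $\mu$;
- $t_{\max I}$ has level exactly $\mu$;
- every tensor of $(\max I,v]$ has level greater than $\mu$.

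Apply Lemma A.4 to $I$ at the start of the sweep, and let $\alpha$ be the victim's stamp when it was evicted. The *window* of the segment is the time interval $J=(\alpha,\phi)$. The victim's span contained $I$, so Lemma C.1 gives
$$c(I)\le\frac{24\mu}{K}\,|J|.\tag{2}$$

We claim that DTR runs no operator of $I$ during $J$. Up to the eviction, this follows from the definition of the stamp. After the eviction, no level-$\mu$ tensor of $I$ becomes resident before $\phi$, which settles case (a). In case (b), all of $I$ was active at the eviction, so a later run in $I$ before $\phi$ would belong to an earlier sweep of the backward pass. That sweep has target above $v$ and would make $t_{\max I}$ resident, a contradiction.

So for each $i\in I$, the window lies between this run of $f_i$ and DTR's previous run of $f_i$. Consequently:

**(D)** Distinct segments that share an index have disjoint windows.

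**Step 2: Segments paid for by computation.** Call a segment *matched* if OPT runs every one of its operators during its window. By (D), distinct matched segments use distinct runs of OPT. Also, OPT's first run of $f_i$ precedes DTR's first run of $f_i$, so it lies in no window of a segment containing $i$. Therefore
$$W+\sum_{I\text{ matched}}c(I)\le T_k^*.\tag{3}$$

**Step 3: Segments paid for by memory.** Let $I$ be unmatched, with level $\mu$, window $J$, and sweep target $v$. At every moment of $J$, OPT holds some tensor of $[\min I,v]$. Otherwise, since it holds $t_v$ at the end of $J$, (F1) would force it to finish a run of every operator in $I$ after that moment. Those runs would lie within $J$, because $J$ begins at the end of a DTR run, and $I$ would be matched.

At each moment of $J$, let the segment charge the lowest such tensor at rate $\mu$. Its total charge is $\mu|J|$.

Now fix a moment and a tensor $t_x$ held by OPT. Two kinds of segment can be charging it.

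- *Segments containing $x$.* By (D), there is at most one. Its level is at most $\mu_x$.
- *Segments not containing $x$.* For such a segment $I$, we have $x\in(\max I,v]$. Its level $\mu$ is thus below $\mu_x$, and $\max I$ is the largest index below $x$ of level $\mu$. This index depends only on $x$ and $\mu$. By (D), there is at most one such segment for each $\mu<\mu_x$.

The total rate charged to $t_x$ is at most $\mu_x+\mu_x/2+\mu_x/4+\dots\le2m(t_x)$. So the total rate at any moment is at most $2k$. Integrating over the timeline and using (2),
$$\sum_{I\text{ unmatched}}c(I)\le\frac{48k}{K}\,(T+T_k^*).\tag{4}$$

**Step 4: Combining the bounds.** Adding (3) and (4) gives
$$T\le T_k^*+\frac{48k}{K}(T+T_k^*),$$
which rearranges to the first claim.

For the second, the stated budget gives $b\ge32M$. Hence $K\ge b/(2\log(2M)\log W)\ge144k/\delta$, and the ratio is at most $(3+\delta)/(3-\delta)\le1+\delta$. ∎

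### C.3 Proof of Lemma C.1

Let the class of $t$ have $n$ members.

**Case (b).** Each member has size less than $2\mu$, and $K>48k\ge48\mu$. Lemma A.1 therefore gives $n>K/(2\mu)>24$. By Lemma A.3, DTR's own work since $a(t)$ is at least
$$\frac{n-3}{4}\,c(G(t))\ge\frac n8\,c(G(t))\ge\frac{K}{16\mu}\,c(G(t)).$$

**Case (a).** Here $\mu=1$ and $n\ge K>48k$. Put $g=c(G(t))/2$. Every span in the class costs more than $g$. By Lemma A.1, each contains an operator that DTR finished running during $[a(t),\phi]$.

List the members by index and keep every second one. By (F2), their spans are disjoint. Group these spans into $\lfloor n/6\rfloor$ consecutive triples $(X,Y,Z)$. The *hulls* $H=[\min X,\max Z]$ of different triples are disjoint.

Discard a triple if its hull contains a tensor held by OPT at time $a(t)$, or contains the last operator DTR ran before the eviction. At most $k+1$ triples are discarded.

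For a remaining triple, choose a DTR run of some $f_u$ with $u\in Y$ that finished during $[a(t),\phi]$. There are two possibilities for its sweep.

- *The sweep has run $f_{\max Z}$ by time $\phi$.* Then DTR ran all of $Z$ during $[a(t),\phi]$.
- *It has not.* Then the sweep's latest operator lies in $H$, so it is not the last operator DTR ran. The sweep has therefore ended, with a target $v\in H$ satisfying $v\ge u$. OPT held $t_v$ when the chosen run finished, and held nothing in $H$ at time $a(t)$. By (F1), OPT ran all of $X$ during $[a(t),\phi]$.

Either way, work at least $g$ was done in $H$ during $[a(t),\phi]$. The hulls are disjoint, and $1\le k<n/48$, so
$$\phi-a(t)\ge\big(\lfloor n/6\rfloor-k-1\big)g\ge(n/6-3k)\,g\ge\frac{ng}{12}\ge\frac{K\,c(G(t))}{24}.$$
∎

## D Proof of Theorem 3.4

We construct a random program independently of the algorithm. Choose powers of two $\beta\in[B,2B)$ and $n_0\in(N/4,N/2]$. Let $\rho\ge1$ be the largest power of two with $5\rho L\le k$, so that $\rho L>k/10$.

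For each *scale* $j=1,\dots,L$, put $D_j=2^j\beta$ and $P_j=D_j/\rho$. Then $D_j\ge2B$ and $2D_j\le2^{L+2}B\le N/4<n_0$. In particular, $P_j$ is an integer dividing $n_0$. For $x>n_0$, define the pairwise disjoint *zones*
$$Z_j(x)=[x-2D_j,\;x-D_j),\qquad j=1,\dots,L.$$

The program has rounds $x=1,\dots,N$ and is built as follows.

1. For each scale $j$, divide the rounds in $(n_0,2n_0]$ into consecutive blocks of length $P_j$.
2. In each block, independently choose a uniform round $x$ and then a uniform tensor of $Z_j(x)$. This is a *probe* in round $x$.
3. Round $x$ requests the new tensor $t_x$, then the probes of that round, and then $t_x$ again.

**The static schedule.** During round $y$, keep $t_{y-1}$, $t_y$, and every computed tensor whose probe is still to come. At scale $j$, such a probe belongs to a round in $[y,y+2D_j]$. This range meets at most $2\rho+1\le3\rho$ blocks. The memory used is thus at most $3\rho L+2\le k$, and nothing is recomputed. So $T_k^*=N$ for every outcome.

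**The online algorithm.** Attribute work done between rounds to the later round. Fix $x\in(n_0,2n_0]$, and condition on the probes and the algorithm's random choices through round $x-1$.

Let $S_x$ be the set of scales whose block containing $x$ has not yet had its probe. For $j\in S_x$, that probe occurs in round $x$ with conditional probability at least $1/P_j$. If it does, its tensor is uniform in $Z_j(x)$.

Suppose the algorithm holds $n_j$ tensors of $Z_j(x)$ at the end of round $x-1$. At least $D_j/2$ tensors of the zone are absent, and they form at most $n_j+1$ maximal intervals within it. By (F1), probing the $a$-th tensor of such an interval forces at least $a$ repeated runs within the zone.

An interval of length $\ell$ contributes at least $\ell^2/2$ when this cost is summed over its positions. By Cauchy–Schwarz, the expected work within the zone during round $x$ is therefore at least
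$$\frac1{P_j}\cdot\frac1{D_j}\cdot\frac{(D_j/2)^2}{2(n_j+1)}=\frac{\rho}{8(n_j+1)}.$$
The zones are disjoint, so these costs add, and $\sum_j(n_j+1)\le B+L\le2B$. A second application of Cauchy–Schwarz bounds the conditional expected repeated work in round $x$ from below by $\rho|S_x|^2/(16B)$.

At position $a$ of a block of length $P$, the probe is still pending with probability $(P-a+1)/P$. This averages to at least $1/2$ over the block. So $\mathbb E|S_x|$ averages to at least $L/2$ over the $n_0$ rounds. By Jensen's inequality, the total expected repeated work is at least
$$n_0\cdot\frac{\rho L^2}{64B}\ge\frac{NkL}{2560B}.$$
First runs add $N$. Since this bound holds on average over the random program, it holds for some fixed program. ∎
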